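# Nyström Residuals of the Kernel Stein Discrepancy Give Minimax Optimal Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel Stein discrepancy (KSD) tests goodness of fit using only the score of the target. Its Nyström acceleration projects the empirical Stein embedding onto $m$ subsampled points, and the remainder is treated as an approximation error. We show that this remainder is a better test statistic than either the exact or the accelerated KSD. Consider a dissipative target on $\mathbb R^d$ and a fixed Matérn kernel of index $1<\nu<1+d/4$. Then the difference of the two squared estimators, calibrated by the difference of their wild bootstraps, attains the minimax $L_2$ separation rate $n^{-2s/(4s+d)}$ over Sobolev balls of every order $s\ge d/4$. Each estimator on its own misses this rate by a power of $n$. No regularization parameter, shrinking bandwidth or normalizing constant is used. A variant runs in $\tilde{\mathcal O}(mn+m^3)$ time, and scanning over $m$ adapts to unknown $s$. We also prove that the threshold $1+d/4$ cannot be raised.

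## 1 INTRODUCTION

Goodness-of-fit (GoF) testing asks whether $n$ samples with unknown density $q$ come from a target density $p$. When $p$ is known only up to a constant, a standard statistic is the kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016). It is the norm of a mean embedding whose feature map depends on $p$ only through $\nabla\log p$.

Computing KSD takes quadratic time. Kalinke et al. (2024) reduce the cost to $\mathcal O(mn+m^3)$ by projecting the embedding onto the features of $m$ uniformly subsampled points. Under a sub-Gaussian assumption, they prove that little is lost in the projection. Kalinke et al. (2026) then show that the accelerated bootstrap test keeps the level and the separation rate of the quadratic-time test.

The quadratic-time test is itself suboptimal, however. The minimax rate for detecting $s$-smooth departures in $L_2$ is $n^{-2s/(4s+d)}$ (Ingster, 1987), and a fixed kernel gives too little weight to high frequencies to reach it (Balasubramanian et al., 2021). Shrinking the bandwidth repairs this when one can integrate against the target or sample from it (Li and Yuan, 2024), even in near-linear time (Choi et al., 2026).

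Two remedies are known for Stein tests. Schrab et al. (2022) aggregate over bandwidths. Their Sobolev rates concern compactly supported densities, bounded scores and a restricted Sobolev ball. Hagrass et al. (2024) apply a regularized inverse of an estimated covariance operator, and obtain optimal $\chi^2$ separation over classes defined through the Stein kernel. Both tests take at least quadratic time.

We ask what the Nyström projection throws away. It turns out that the discarded part of the embedding has norm at least a known power of $1/m$ times $\|q-p\|_2$. Its noise carries the same power, so the power cancels, and the signal-to-noise ratio is that of a $\chi^2$ test with $m$ bins.

The closest idea we know is that an *expected* Nyström residual acts like a ridge resolvent. This has been shown for sub-Gaussian sketches (Dereziński et al., 2020) and for determinantal sampling (Fanuel et al., 2021). We need a statement about a single uniform subsample with an unbounded kernel, and there the analogy has a sharp limit.

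Our **contributions** are as follows.

1. We prove that exact KSD minus Nyström KSD gives a minimax optimal test over Sobolev balls, with one fixed kernel for all $s\ge d/4$. To our knowledge, no earlier Stein test is known to attain this rate for an unbounded score on $\mathbb R^d$.
2. We obtain the same rate in $\tilde{\mathcal O}(mn+m^3)$ time, with $m\asymp n^{2d/(4s+d)}$. We also give a version that adapts to $s$.
3. We show that the exact and the Nyström KSD tests are polynomially worse, and we locate the kernel smoothness at which the residual test stops being optimal.

Section 2 fixes notation and Section 3 states the problem. Section 4 presents the test and its guarantees, and Section 5 discusses limitations. The appendices contain all proofs.

## 2 NOTATIONS

We write $|x|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L_2(\mathbb R^d,\mathrm dx)$. The Sobolev norm is given by $\|u\|_{H^s}^2=\int(1+|\xi|^2)^s|\hat u(\xi)|^2\mathrm d\xi$, with the unitary Fourier transform. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$, and $\mathbf K^-$ is a pseudo-inverse. All projections are orthogonal.

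Constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$ and $n^{o(1)}$, may depend on the target, the kernel, the class of alternatives and explicitly fixed parameters such as $\delta$. They do not depend on $n$, $m$, $q$, the level $\alpha$ or the number $D$ of bootstrap draws. The symbol $\tilde{\mathcal O}$ hides powers of $\log n$.

For $j\ge0$, let $\mathcal D_j$ be the partition of $\mathbb R^d$ into dyadic cubes of side $2^{-j}$. For a cube $B$, put $\omega_B=1+\sup_{x\in B}|x|$.

## 3 PROBLEM FORMULATION

Let the target $\mathbb P$ have density $p>0$ and score $b=\nabla\log p$. Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. The following two assumptions hold throughout.

**Assumption 1 (Target).** The score is smooth, each of its derivatives of order at least one is bounded, and $\langle b(x),x\rangle\le C-c|x|^2$.

This covers Gaussians and logistic regression posteriors with a Gaussian prior. It also covers finite Gaussian mixtures with a common covariance, such as Gauss–Bernoulli restricted Boltzmann machines. It implies $p(x)\lesssim e^{-c|x|^2}$, $|b(x)|\lesssim1+|x|$, and $|b(x)|\to\infty$ as $|x|\to\infty$.

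**Assumption 2 (Kernel).** $\mathcal H_k=H^{r+1}(\mathbb R^d)$ with equivalent norms, for some $r>d/2$.

The Matérn kernel of index $\nu>1$ satisfies this with $r=\nu-1+d/2$.

The Stein operator is $T_pf=\operatorname{div}f+\langle b,f\rangle$. The Stein RKHS is
$$\mathcal H=\{T_pf:f\in\mathcal H_k^d\},\qquad \|g\|_{\mathcal H}=\min\{\|f\|_{\mathcal H_k^d}:T_pf=g\}.$$
Its kernel is the Stein kernel $h_p$, and we write $\phi(x)=h_p(\cdot,x)$. Sobolev embedding gives $\|\phi(x)\|_{\mathcal H}\lesssim1+|x|$. Integration by parts gives $\int gp=0$ for all $g\in\mathcal H$.

We observe i.i.d. points $X_1,\dots,X_n$ from a distribution $\mathbb Q$ with density $q$. The KSD is $\|\mu\|_{\mathcal H}$, where $\mu=\mathbb E\phi(X_1)$. We test $q=p$ against members of
$$\mathcal Q_s=\big\{q\text{ a density}:\ \|q-p\|_{H^s}\le L,\ \ q(x)\le Le^{-|x|/L}\text{ for all }x\big\}$$
that are separated from $p$ in $L_2$. The constant $L$ is fixed and large enough that $2p(x)\le Le^{-|x|/L}$. The tests below do not use $L$, and $q$ may vanish on arbitrary sets.

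## 4 PROPOSED RESIDUAL TEST

We define the statistic in Section 4.1, calibrate it in Section 4.2, and state the guarantees in Section 4.3.

### 4.1 The Residual Statistic

As in Kalinke et al. (2024), draw $m$ indices uniformly with replacement, where $1\le m\le n/2$. Let $\mathcal I$ be the set of drawn indices, and call the points $X_i$, $i\in\mathcal I$, landmarks. Let $P_m$ project onto the span of their features. Then $R=I-P_m$ projects onto the functions in $\mathcal H$ that vanish at all landmarks.

For a projection $\Pi$ and signs $\mathbf w\in\{\pm1\}^n$, put
$$\Gamma_\Pi(\mathbf w)=\Big\|\frac1n\sum_{i=1}^nw_i\,\Pi\phi(X_i)\Big\|_{\mathcal H}^2 .$$
Thus $\Gamma_I(\mathbf 1)$ is the V-statistic for squared KSD, and $\Gamma_{P_m}(\mathbf 1)$ is its Nyström version. The **residual statistic** is $\Gamma_R(\mathbf 1)$.

A faster variant replaces the exact KSD by a second Nyström estimator. Let $\rho=\lceil\log^2n\rceil$, and let $a_0$ be the largest dyadic side length not exceeding $m^{-1/d}(\log n)^{-3/r}$. The lattice
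$$Z=\big(a_0/\lceil r\rceil\big)\,\mathbb Z^d\cap[-\rho,\rho]^d$$
has $\tilde{\mathcal O}(m)$ points. Let $P_m^+$ project onto the span of the features of the landmarks and of $Z$, and put $R^+=P_m^+-P_m$. The **fast residual statistic** is $\Gamma_{R^+}(\mathbf 1)$.

**Lemma 1 (Residual statistic).** Let $\mathbf K_{n,n}$, $\mathbf K_{n,m}$ and $\mathbf K_{m,m}$ be the Gram matrices of $h_p$ on the sample and the landmarks. Then
$$\Gamma_R(\mathbf w)=\Gamma_I(\mathbf w)-\Gamma_{P_m}(\mathbf w)=\frac1{n^2}\mathbf w^{\mathsf T}\big(\mathbf K_{n,n}-\mathbf K_{n,m}\mathbf K_{m,m}^-\mathbf K_{m,n}\big)\mathbf w,$$
and $\Gamma_{R^+}=\Gamma_{P_m^+}-\Gamma_{P_m}$. For $\Pi\in\{R,R^+\}$, the terms with $i\in\mathcal I$ vanish. Given $\mathcal I$ and the landmarks, the remaining vectors $\Pi\phi(X_i)$ are i.i.d. with mean $\Pi\mu$.

The residual therefore splits the sample automatically.

### 4.2 Residual Bootstrap Testing

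Fix a level $\alpha\in(0,1)$ and an integer $D\ge1/\alpha-1$. The **$\Pi$-test** has three steps.

1. Compute $\Gamma_\Pi(\mathbf 1)$.
2. Draw independent uniform sign vectors $\mathbf w^1,\dots,\mathbf w^D$ and compute each $\Gamma_\Pi(\mathbf w^l)$.
3. Reject if $1+\#\{l:\Gamma_\Pi(\mathbf w^l)\ge\Gamma_\Pi(\mathbf 1)\}\le\alpha(D+1)$.

The $I$-test is the wild bootstrap KSD test, and the $P_m$-test is its Nyström acceleration. The $R$-test subtracts the second from the first, using the same signs in both. The $R^+$-test costs $\tilde{\mathcal O}(Dmn+m^3)$.

### 4.3 Guarantees

The behavior of these tests is governed by the ratio $n\|\Pi\mu\|_{\mathcal H}^2/\sigma_\Pi$, where
$$\Sigma_\Pi=\int\Pi\phi(x)\otimes\Pi\phi(x)\,\mathrm d\mathbb Q(x),\qquad\sigma_\Pi=\|\Sigma_\Pi\|_{\rm HS}.$$
Our first result bounds the numerator and the denominator for the residual.

**Theorem 1 (Signal and noise).** Fix $s>0$ and $\delta\in(0,1)$, and let $q\in\mathcal Q_s$.

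(i) If $\|q-p\|_2\ge m^{-s/d}$, then with probability at least $1-\delta$,
$$\|R\mu\|_{\mathcal H}^2\gtrsim m^{-2r/d}\,\|q-p\|_2^2 .$$

(ii) If $r<3d/4$, then $\mathbb E\sigma_R\lesssim m^{-2r/d}\sqrt m$. If $r\ge3d/4$, then $\mathbb E\sigma_R\lesssim m^{-1+\theta}$ for every fixed $\theta>0$.

For $r<3d/4$, the ratio is thus at least of order $n\|q-p\|_2^2/\sqrt m$, whatever the value of $r$. This leads to the main result.

**Theorem 2 (Level and power).** Let $r<3d/4$ and $\Pi\in\{R,R^+\}$.

(i) If $q=p$, then for every $1\le m\le n/2$ the $\Pi$-test rejects with probability at most $\alpha+CD^3n^{-c}$.

(ii) Fix $s,c_0>0$ and $\delta\in(0,1)$. Let $n$ be large, $n^{c_0}\le m\le n/2$ and $D\le\log^2n$. Then the $\Pi$-test rejects with probability at least $1-\delta$ for every $q\in\mathcal Q_s$ with
$$\|q-p\|_2^2\ \ge\ m^{-2s/d}+C\,\frac{\sqrt{m\log(2D)}}{n}.\tag{1}$$

**Corollary 1 (Minimax optimality).** Let $r<3d/4$, $\Pi\in\{R,R^+\}$ and $s\ge d/4$. Fix $\alpha$ and $\delta$.

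(i) Fix $D$ and take $m=\lfloor n^{2d/(4s+d)}/2\rfloor$. The $\Pi$-test has asymptotic level $\alpha$. For large $n$, it has power at least $1-\delta$ against all $q\in\mathcal Q_s$ with
$$\|q-p\|_2\ge Cn^{-2s/(4s+d)}.$$

(ii) Let $\Delta_n=o(n^{-2s/(4s+d)})$. Every sequence of tests of asymptotic level $\alpha$ has worst-case power at most $\alpha+o(1)$ over $\{q\in\mathcal Q_s:\|q-p\|_2\ge\Delta_n\}$.

(iii) Run the $\Pi$-test for all $m=1,2,4,\dots\le n/2$, at level $\alpha/\log_2n$ and with $D=\lceil\alpha^{-1}\log_2n\rceil$. Reject if any of these tests rejects. This procedure does not use $s$, and it has the properties in (i) at separation
$$C\big(\sqrt{\log\log n}/n\big)^{2s/(4s+d)}.$$

The next theorem shows that the subtraction is needed, and that the restriction on $r$ is too.

**Theorem 3 (Limits).** Fix $\alpha$, $D$ and $s\ge d/4$.

(i) Let $0<\Delta_n=o(n^{-s/(2s+2r)})$. For large $n$ there are $q_n\in\mathcal Q_s$ with $\|q_n-p\|_2=\Delta_n$ against which the KSD test has power at most $\alpha+o(1)$. The same holds for the Nyström KSD test, for every choice of $m\to\infty$.

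(ii) Let $\mathbb P=\mathcal N(0,\mathbf I_d)$ and $r>3d/4$. Put $e_*=s/(2s+2r-d)$, which is smaller than $2s/(4s+d)$, and fix $c_0>0$.

- For large $n$ there are $q_n\in\mathcal Q_s$ with $\|q_n-p\|_2=n^{-e_*-c_0}$ against which the $R$-test has power at most $\alpha+o(1)$, for every choice of $m\le n^{1-c_0}$.
- With $m=\lfloor n^{de_*/s}\rfloor$, the $R$-test has asymptotic level $\alpha$. Its power tends to one uniformly over $q\in\mathcal Q_s$ with $\|q-p\|_2\ge n^{-e_*+c_0}$.

The table collects the exponents $e$ of the separation rates $n^{-e}$.

| Test | Exponent | Time for fixed $D$ |
|---|---|---|
| KSD | at most $s/(2s+2r)$ | $\mathcal O(n^2)$ |
| Nyström KSD | at most $s/(2s+2r)$ | $\mathcal O(mn+m^3)$ |
| Residual, $r>3d/4$, Gaussian target | $s/(2s+2r-d)$ | $\mathcal O(n^2+m^3)$ |
| Residual, $r<3d/4$ | $s/(2s+d/2)$, optimal | $\mathcal O(n^2+m^3)$ |
| Fast residual, $r<3d/4$ | $s/(2s+d/2)$, optimal | $\tilde{\mathcal O}(mn+m^3)$ |

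**Remark 1.**

(a) **Kernels.** The condition $d/2<r<3d/4$ means $1<\nu<1+d/4$. Matérn-3/2 qualifies for $d\ge3$, and Matérn-5/2 for $d\ge7$. A rough kernel remains optimal against arbitrarily smooth alternatives.

(b) **Runtime.** With the choice of $m$ in Corollary 1(i), the fast test is subquadratic for $s>d/2$. Its runtime exponent tends to one as $s\to\infty$.

(c) **Sub-Gaussianity.** We do not use the sub-Gaussian assumption of Kalinke et al. (2024), and it fails here under the null. By Lemma B.1, $\mathcal H$ contains nonzero functions $g$ supported on sets of arbitrarily small probability $\epsilon$. For these, $\|g\|_{L_2(\mathbb P)}\le\epsilon^{1/4}\|g\|_{L_4(\mathbb P)}\lesssim\epsilon^{1/4}\|g\|_{\psi_2}$.

(d) **Origin of the threshold.** A uniform subsample misses a tail region of probability about $1/m$, where the projection removes little. The noise from that region is negligible against $m^{1/2-2r/d}$ precisely when $r<3d/4$.

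(e) **Earlier ideas.** Corollary 1(ii) is Ingster's (1987) argument, and the $\sqrt{\log\log n}$ in (iii) is the classical price of adaptation (Ingster, 2000). The mechanism behind Theorem 3(i) is that of Balasubramanian et al. (2021) and Hagrass et al. (2024). Theorem 1(i) adapts the fooling-function method for quadrature lower bounds (Bakhvalov, 1959). Sobolev approximation from uniform random points on bounded domains is studied by Krieg and Sonnleitner (2024). Theorem 1(ii) needs a different argument because $q$ has no lower bound.

## 5 LIMITATIONS

The results concern kernels of finite smoothness, so Gaussian and inverse multiquadric kernels are not covered. Optimality at the endpoint $r=3d/4$ is left open.

The level guarantee is asymptotic, and the exponent $c$ in Theorem 2(i) is small. The statistic is a difference of nearby numbers and is analyzed in exact arithmetic. We report no experiments.

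The dimension is fixed. In low dimension one could also normalize $p$ numerically and apply a classical test. Our results show that the Stein Gram matrix alone suffices, but they do not track the dependence of the constants on $d$.

## A PROOFS

Write $u=q-p$, $M=\#\mathcal I$ and $N=n-M\ge n/2$. Given $\mathcal I$, the landmarks are $M$ i.i.d. draws from $\mathbb Q$. Each drawn index is new with conditional probability at least $1/2$, so Hoeffding's inequality gives
$$1\le M\le m,\qquad\Pr(M<m/4)\le e^{-m/8}.\tag{A.1}$$

Let $\mathcal P$ be the space of polynomials of degree at most $\lceil r\rceil$, and put
$$K=\dim\mathcal P,\qquad e_B(g)=\inf_{\pi\in\mathcal P}\sup_B|g-\pi|.$$

We often use the following consequence of Hölder's inequality in the Fourier domain. If $\|g\|_{H^j}\lesssim a^{-j}A$ for each integer $j\ge0$, then the same holds for each real $j\ge0$.

### A.1 Proof of Lemma 1

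The ranges of $P_m$, $P_m^+$ and $I$ are nested, so both difference formulas follow from Pythagoras' theorem. The matrix formula is the usual expression for a projection onto a finite span.

For $i\in\mathcal I$, all three projections fix $\phi(X_i)$. Hence $R\phi(X_i)=R^+\phi(X_i)=0$. Finally, $\mathcal I$ is independent of the data, and $R$ and $R^+$ depend on the data only through the landmarks. ∎

### A.2 Proof of Theorem 1

**Signal.** We construct a function in the range of $R$ that correlates with $u$. Let $a=\epsilon m^{-1/d}$, where $\epsilon\in(0,1)$ is a small constant. Until $\epsilon$ is fixed, implicit constants do not depend on it. We use three functions.

- Let $u_a$ be $u$ with its Fourier transform restricted to $|\xi|\le1/a$. Then $\|u_a\|_{H^j}\lesssim a^{-j}\|u\|_2$, and $\|u-u_a\|_2\le La^s\le L\epsilon^s\|u\|_2$.
- Let $\chi$ be the indicator of the $a$-neighborhood of the landmarks, convolved with a standard mollifier of radius $a$. Then $0\le\chi\le1$ and $\chi=1$ at the landmarks. Its derivatives of order $j$ are $\mathcal O(a^{-j})$, and it vanishes outside the $2a$-neighborhood $\Omega$ of the landmarks.
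- Let $\zeta(x)=\zeta_0(ax)$, where $\zeta_0\in C_c^\infty$ takes values in $[0,1]$ and equals one on the unit ball. Since $\int u=0$, the tail bound on $p$ and $q$ gives $|\int\zeta u|\lesssim e^{-1/(2La)}\lesssim a^s\le\epsilon^s\|u\|_2$.

We have $\operatorname{vol}\Omega\lesssim\epsilon^d$. Since $q\le L$, also $\Pr(x\in\Omega)\lesssim\epsilon^d$ for every $x$. By Markov's inequality, with probability at least $1-\delta$,
$$\|u\mathbf 1_\Omega\|_2^2\lesssim\delta^{-1}\epsilon^d\|u\|_2^2 .$$

Define
$$g=(1-\chi)(u_a-\kappa\zeta),\qquad\kappa=\frac{\int(1-\chi)u_a\,p}{\int(1-\chi)\zeta\,p}.$$
For small $\epsilon$ the denominator is at least $1/2$, so $|\kappa|\le2\|p\|_2\|u\|_2$. By construction, $\int gp=0$ and $g$ vanishes at the landmarks. Moreover,
$$\int gu\ \ge\ \|u_a\|_2^2-\|u\|_2\|u\mathbf 1_\Omega\|_2-|\kappa|\Big(\Big|\int\zeta u\Big|+(\operatorname{vol}\Omega)^{1/2}\|u\|_2\Big).$$
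Fix $\epsilon$ so small that the right side is at least $\|u\|_2^2/2$.

The Leibniz rule gives
$$\|(1-\chi)u_a\|_{H^r}\lesssim a^{-r}\|u\|_2,\qquad\|\chi\zeta\|_{H^r}\lesssim a^{-r},\qquad\|\zeta\|_{H^r}\lesssim a^{-d/2}\le a^{-r}.$$
By Lemma B.1, $g\in\mathcal H$ and $\|g\|_{\mathcal H}\lesssim a^{-r}\|u\|_2$. Since $Rg=g$,
$$\tfrac12\|u\|_2^2\le\int gu=\int gq=\langle g,R\mu\rangle_{\mathcal H}\lesssim a^{-r}\|u\|_2\,\|R\mu\|_{\mathcal H}.$$
This proves (i).

**Noise.** Condition on $\mathcal I$. Call a point $x$ of a cube $B$ *covered in $B$* if there are at most $K$ landmarks $z_i\in B$ and coefficients $|c_i|\le1$ such that
$$\pi(x)=\sum_ic_i\pi(z_i)\quad\text{for all }\pi\in\mathcal P.$$
If $x$ is covered in $B$ and $g$ vanishes at the landmarks, then $g(x)=(g-\pi)(x)-\sum_ic_i(g-\pi)(z_i)$ for all $\pi\in\mathcal P$. Hence
$$|g(x)|\le(K+1)\,e_B(g).\tag{A.2}$$
Let $F_B$ be the set of points of $B$ that are not covered in $B$.

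Let $J$ be the largest integer with $2^{Jd}\le M$. Let $j(x)$ be the first level $j\in\{0,\dots,J\}$ at which $x$ is not covered in its cube of $\mathcal D_j$. If there is none, put $j(x)=J+1$. For $B\in\mathcal D_j$, define $A_B=\{x\in B:j(x)=j\}$.

These sets, over $0\le j\le J+1$, partition $\mathbb R^d$. For $j\le J$ we have $A_B\subseteq F_B$. For $j=J+1$ we have $\mathbb Q(A_B)\le L/M$.

For $j\ge1$, each point of $A_B$ is covered in the parent of $B$. So (A.2) and Lemma B.2 give
$$\sum_{B\in\mathcal D_j}\omega_B^{-2}\sup_{A_B}g^2\lesssim2^{-j(2r-d)}\|g\|_{\mathcal H}^2\qquad(g\in R\mathcal H).$$
For $j=0$, the same bound is the second claim of Lemma B.2. Applying Lemma B.4 at each level yields
$$\sigma_R\lesssim\sum_{j=0}^{J+1}2^{-j(2r-d)}\Big(\sum_{B\in\mathcal D_j}\omega_B^4\,\mathbb Q(A_B)^2\Big)^{1/2},\qquad\|\Sigma_R\|_{\rm op}\lesssim\sup_{j\le J+1,\ B\in\mathcal D_j}\omega_B^2\,\mathbb Q(A_B).\tag{A.3}$$

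Fix $\theta\in(0,1]$. By Lemma B.3,
$$\mathbb E\,\mathbb Q(A_B)^2\lesssim\min\{M^{-1},\mathbb Q(B)\}^2\le M^{\theta-2}\,\mathbb Q(B)^\theta .$$
Also $\mathbb Q(B)\lesssim2^{-jd}e^{-\omega_B/L}$, so $\sum_{B\in\mathcal D_j}\omega_B^4\mathbb Q(B)^\theta\lesssim2^{jd(1-\theta)}$. Therefore
$$\mathbb E[\sigma_R\mid\mathcal I]\lesssim M^{\theta/2-1}\sum_{j=0}^{J+1}2^{j(3d-4r-\theta d)/2}.$$

If $r<3d/4$, choose $\theta<3-4r/d$. The last term then dominates the sum, and the bound is of order $M^{1/2-2r/d}$. If $r\ge3d/4$, the sum is bounded. In both cases (A.1) lets us replace $M$ by $m$. ∎

### A.3 Proof of Theorem 2

Condition on $\mathcal I$ and the landmarks. Let $\psi_1,\dots,\psi_N$ be the vectors $\Pi\phi(X_i)$ with $i\notin\mathcal I$. Let $\mathbf A$ have entries $\langle\psi_i,\psi_j\rangle$ off the diagonal and zeros on it. The diagonal terms of $\Gamma_\Pi(\mathbf w)$ do not depend on $\mathbf w$. So the test compares $\mathbf 1^{\mathsf T}\mathbf A\mathbf 1$ with the values $(\mathbf w^l)^{\mathsf T}\mathbf A\mathbf w^l$.

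**Fourth moments.** This step holds for every $r>d/2$. There are $\mathcal O(M\rho^d)$ cubes of level at most $J$ with $\omega_B\le\rho$. By Lemma B.3 and a union bound, with probability at least $1-1/n$,
$$\mathbb Q(F_B)\le C(\log n)/M\quad\text{for all these cubes.}\tag{A.4}$$
Cubes with $\omega_B>\rho$ have $\omega_B^2\mathbb Q(B)\lesssim1/n$. Since $\Sigma_\Pi=\Pi\Sigma_R\Pi$, (A.3) shows that on the event (A.4),
$$\sigma_\Pi\le\sigma_R,\qquad\|\Sigma_\Pi\|_{\rm op}\le n^{o(1)}/M.$$

Put $\gamma_1=\mathbb E\langle\psi_1,\Sigma_\Pi\psi_1\rangle^2$ and $\gamma_2=\mathbb E\langle\psi_1,\psi_2\rangle^4$. We have $\|\Pi\phi(x)\|_{\mathcal H}\lesssim\rho$ for $|x|\le\rho$. Points with $|x|>\rho$ contribute less than any power of $1/n$ to these moments. Since $\mathbb E\langle\psi_1,\Sigma_\Pi\psi_1\rangle=\mathbb E\langle\psi_1,\psi_2\rangle^2=\sigma_\Pi^2$, we get
$$\frac{\gamma_1}N+\frac{\gamma_2}{N^2}\le\frac{n^{o(1)}\sigma_\Pi^2}{nM}+\mathcal O(n^{-10}).\tag{A.5}$$

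**The lattice.** Let $R'=I-P_m^+$, so that $R=R^++R'$. Let $B\subseteq[-\rho,\rho]^d$ be a dyadic cube of side $a_0$. Its closure contains a tensor grid from $Z$ that determines polynomials in $\mathcal P$. Every $g\in R'\mathcal H$ vanishes on that grid, so by scaling $\sup_B|g|\lesssim e_B(g)$.

Lemma B.2 then gives $\|g\|_{L_2([-\rho,\rho]^d)}\lesssim\rho a_0^r\|g\|_{\mathcal H}$. We use this for the first bound below, and Lemma B.4 with $A_B=B$ for the second:
$$\|R'\mu\|_{\mathcal H}\lesssim\frac{m^{-r/d}\|u\|_2}{\log n}+e^{-\rho/(2L)},\qquad\sigma_{R'}\lesssim a_0^{2r-d/2}+e^{-\rho/(2L)}=o\big(m^{1/2-2r/d}\big).\tag{A.6}$$
The exponential terms account for the region outside $[-\rho,\rho]^d$.

**Level.** Let $q=p$. Divide $[0,1]^d$ into at least $2M+1$ equal cubes of side $a\asymp M^{-1/d}$. At least $M+1$ of them have no landmark in their interior. Place a rescaled copy of a fixed smooth bump inside each of these.

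The combinations $g$ of these bumps with $\int gp=0$ form a space of dimension at least $M$. By Lemma B.1, this space lies in $R\mathcal H$, and on it
$$\|g\|_{\mathcal H}^2\lesssim a^{-2r}\|g\|_2^2\lesssim a^{-2r}\langle g,\Sigma_Rg\rangle_{\mathcal H}.$$
So $\Sigma_R$ has $M$ eigenvalues of order at least $M^{-2r/d}$, and $\sigma_R\gtrsim M^{1/2-2r/d}$.

Now $\sigma_\Pi$ is the $L_2(\mathbb Q\otimes\mathbb Q)$ norm of $\langle\Pi\phi(x),\phi(y)\rangle$, which is linear in $\Pi$. Hence $\sigma_{R^+}\ge\sigma_R-\sigma_{R'}$, and by (A.6) the same lower bound holds for $\sigma_{R^+}$.

By (A.5) and $2<4r/d<3$, the quantity $\varepsilon$ of Lemma B.5 satisfies
$$\varepsilon\le n^{o(1)}M^{4r/d-2}/n\le n^{4r/d-3+o(1)}.$$
Since $\mu=0$, that lemma proves (i).

**Power.** Put $\bar\sigma=C_1m^{1/2-2r/d}$, with $C_1$ large. By Theorem 1, (A.1) and (A.6), the following all hold with probability at least $1-\delta/2$: the event (A.4), $M\ge m/4$, $\sigma_\Pi\le\bar\sigma$, and
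$$\|\Pi\mu\|_{\mathcal H}^2\ge\|R\mu\|_{\mathcal H}^2-\|R'\mu\|_{\mathcal H}^2\gtrsim m^{-2r/d}\|u\|_2^2 .$$
Fix such landmarks and put $\bar\lambda=N\|\Pi\mu\|_{\mathcal H}^2/\bar\sigma$. Taking the constant in (1) large makes $\bar\lambda/\sqrt{\log(2D)}$ as large as we wish.

The variance formula for U-statistics gives
$$\mathbb E\,\mathbf 1^{\mathsf T}\mathbf A\mathbf 1=N(N-1)\|\Pi\mu\|_{\mathcal H}^2,\qquad\operatorname{Var}(\mathbf 1^{\mathsf T}\mathbf A\mathbf 1)\le4N^3\sigma_\Pi\|\Pi\mu\|_{\mathcal H}^2+2N^2\sigma_\Pi^2.\tag{A.7}$$
By Chebyshev's inequality, $\mathbf 1^{\mathsf T}\mathbf A\mathbf 1\ge N\bar\sigma\bar\lambda/4$ except with probability $C(\bar\lambda^{-1}+\bar\lambda^{-2})\le\delta/4$.

Next, $\mathbb E\|\mathbf A\|_{\rm HS}^2\le N^2\bar\sigma^2$. Counting closed walks of length four and using (A.5) gives
$$\mathbb E\operatorname{tr}\mathbf A^4\le N^4\|\Sigma_\Pi\|_{\rm op}^2\sigma_\Pi^2+2N^3\gamma_1+N^2\gamma_2\le(N\bar\sigma)^4\,n^{o(1)}m^{4r/d-3}.$$
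As $m\ge n^{c_0}$, we have $\|\mathbf A\|_{\rm op}\le N\bar\sigma/\log n$ with probability tending to one.

Theorem C.3 and a union bound now show that, except with probability $\delta/4$,
$$\max_{l\le D}\,(\mathbf w^l)^{\mathsf T}\mathbf A\mathbf w^l\lesssim N\bar\sigma\sqrt{\log(2D)}.$$
The statistic then exceeds all $D$ bootstrap values, and the test rejects. ∎

### A.4 Proof of Corollary 1

Part (i) follows by inserting the stated $m$ into Theorem 2.

In (iii), a union bound gives level $\alpha+\mathcal O(n^{-c}\log^4n)$. For the power, apply (1) with a dyadic $m\asymp(n/\sqrt{\log\log n})^{2d/(4s+d)}$. This is at most $n/2$ for large $n$, because $s\ge d/4$.

For (ii), we may assume $\Delta_n>0$. Fix $\eta\in C_c^\infty((0,1)^d)$ orthogonal to $\mathcal P$, with $\|\eta\|_2=1$. For a dyadic side length $h$ and signs $\varsigma_B$, put
$$q_\varsigma(x)=p(x)+\Delta_n\sum_B\varsigma_B\,\eta\big((x-x_B)/h\big).\tag{A.8}$$
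The sum runs over the dyadic cubes $B\subseteq[0,1]^d$ of side $h$, with lower corners $x_B$.

Then $\|q_\varsigma-p\|_2=\Delta_n$ and $\|q_\varsigma-p\|_{H^s}\lesssim\Delta_nh^{-s}$. Choose $h\asymp\Delta_n^{1/s}$ so that the latter norm is at most $L$. For large $n$ we have $p/2\le q_\varsigma\le2p$, so $q_\varsigma\in\mathcal Q_s$.

With uniformly random signs, the likelihood ratio of the mixture has second moment under $\mathbb P^n$ at most
$$\prod_B\cosh(Cn\Delta_n^2h^d)\le\exp(C^2n^2\Delta_n^4h^d)\to1.$$
So the total variation distance between the mixture and $\mathbb P^n$ tends to zero. ∎

### A.5 Proof of Theorem 3

Take $q_n$ from (A.8) with all signs positive. In (ii), use $\Delta_n=n^{-e_*-c_0}$. Since $\eta$ is orthogonal to $\mathcal P$, Lemma B.2 and Cauchy–Schwarz give
$$\Big|\int gu\Big|\lesssim\Delta_nh^d\sum_Be_B(g)\lesssim\Delta_nh^r\|g\|_{\mathcal H}\qquad(g\in\mathcal H).$$
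Hence
$$\|\mu\|_{\mathcal H}\lesssim\Delta_nh^r\asymp\Delta_n^{1+r/s}.\tag{A.9}$$

**Part (i).** Apply Lemma B.5 to all $n$ vectors $\phi(X_i)$. Since $p/2\le q_n\le2p$, we have $\sigma_I\asymp1$ and $\varepsilon\lesssim1/n$. By (A.9), $\lambda\lesssim n\|\mu\|_{\mathcal H}^2\to0$. This proves the claim for KSD.

The off-diagonal sums of the $I$-test and the $P_m$-test differ by those of the $R$-test. For the statistic, this difference is controlled by (A.7). For a bootstrap draw, its conditional second moment is at most $2n^2\sigma_R^2$. So Lemma B.5 applies to the Nyström test with
$$\tau\lesssim\mathbb E\sigma_R+n\|\mu\|_{\mathcal H}^2 .$$
This tends to zero by Theorem 1(ii).

**Part (ii), signal.** Condition on $\mathcal I$ and work on the event (A.4). Let $a$ be the smallest power of two with $a^d\ge C_2(\log n)/M$, where $C_2$ is large.

Suppose first that $a\le1$. Since $q_n\gtrsim1$ on $[0,1]^d$, at least half the volume of each dyadic cube $B\subseteq[0,1]^d$ of side $a$ is covered. For $g\in R\mathcal H$, (A.2) shows that the best polynomial approximation of $g$ on $B$ is at most $(K+2)e_B(g)$ in absolute value on the covered part. Theorem C.2 then gives $\sup_B|g|\lesssim e_B(g)$. By Lemma B.2, $\|R\mu\|_{\mathcal H}\lesssim\Delta_na^r$.

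If $a>1$, the same bound follows from (A.9). Combining it with (A.9) gives
$$\|R\mu\|_{\mathcal H}^2\lesssim\Delta_n^2\min\{h,a\}^{2r}\lesssim\Delta_n^2h^{2r-d}(\log n)/M.$$

**Part (ii), noise.** Put $t=1+\sqrt{2\log(M\log n)}$. With probability at least $1-2/\log n$, no landmark has a first coordinate exceeding $t$ in absolute value.

Let $g$ be the difference of two copies of a fixed smooth even bump of radius one, centered at $\pm(t+1,0,\dots,0)$. Then $\int gp=0$. By Lemma B.1, $g\in R\mathcal H$ and $\|g\|_{\mathcal H}\lesssim1$. Consequently,
$$\sigma_R\ge\|\Sigma_R\|_{\rm op}\gtrsim\int g^2q_n\gtrsim e^{-(t+2)^2/2}\ge n^{-o(1)}/M.$$

In Lemma B.5, applied given the landmarks, we therefore have $\lambda\le n^{1+o(1)}\Delta_n^{1/e_*}\to0$. By (A.5), also $\varepsilon\le n^{o(1)}M/n\to0$. This proves the first claim.

**Part (ii), attainability.** Since $s\ge d/4$ and $r>3d/4$, we have $de_*/s<1$. The preceding noise bound, applied with $q=p$, therefore gives the level.

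Now let $\|u\|_2\ge n^{-e_*+c_0}$, and fix any $\delta$. By Theorem 1, with probability at least $1-\delta$,
$$\frac{n\|R\mu\|_{\mathcal H}^2}{\sigma_R}\gtrsim n\|u\|_2^2\,m^{1-2r/d-\theta}\gtrsim n^{2c_0-\theta}.$$
This diverges for $\theta<2c_0$. Each of the $D$ bootstrap sums has conditional second moment at most $2N^2\sigma_R^2$. So (A.7) and Chebyshev's inequality show that the power tends to one. ∎

## B AUXILIARY RESULTS

Lemmas B.1 and B.2 compare $\mathcal H$ with $H^r$. Lemmas B.3 and B.4 control the region that the landmarks fail to cover. Lemma B.5 concerns the bootstrap.

**Lemma B.1 (Stein equation).** If $g\in H^r$ and $\int gp=0$, then $g\in\mathcal H$ and $\|g\|_{\mathcal H}\lesssim\|g\|_{H^r}$.

*Proof.* We use the standard identities for Witten Laplacians (see Helffer and Sjöstrand, 1994). Let $\mathsf d_i=\partial_i-b_i$, with formal adjoint $\mathsf d_i^*=-\partial_i-b_i$. Then
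$$T_pf=-\sum_i\mathsf d_i^*f_i,\qquad\sum_i\mathsf d_i^*\mathsf d_i=-\Delta+|b|^2+\operatorname{div}b,\qquad[\mathsf d_i,\mathsf d_j]=0,\qquad[\mathsf d_j^*,\mathsf d_i]=2\partial_ib_j .$$

*Existence.* The potential $|b|^2+\operatorname{div}b$ tends to infinity, so the Friedrichs extension of $\sum_i\mathsf d_i^*\mathsf d_i$ has compact resolvent. Its null space is spanned by $p$, because $\mathsf d_iv=p\,\partial_i(v/p)$.

Hence for $g\in L_2$ orthogonal to $p$ there is a solution of $\sum_i\mathsf d_i^*\mathsf d_iv=g$ that is linear in $g$ and satisfies $\|v\|_2\lesssim\|g\|_2$. The field $f_i=-\mathsf d_iv$ satisfies
$$T_pf=g,\qquad\mathsf d_if_j=\mathsf d_jf_i,\qquad\|f\|_2^2=\int vg\lesssim\|g\|_2^2 .$$

*Regularity.* For a smooth compactly supported field $F$, the commutation relations give
$$\sum_{i,j}\|\mathsf d_iF_j\|_2^2=\|T_pF\|_2^2+\frac12\sum_{i,j}\|\mathsf d_iF_j-\mathsf d_jF_i\|_2^2+2\int F^{\mathsf T}(\nabla b)F.$$
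The left side equals $\|\nabla F\|_2^2+\int(|b|^2+\operatorname{div}b)|F|^2$. Since $\nabla b$ is bounded,
$$\|\nabla F\|_2^2\lesssim\|T_pF\|_2^2+\sum_{i,j}\|\mathsf d_iF_j-\mathsf d_jF_i\|_2^2+\|F\|_2^2.\tag{B.1}$$
Cutting off and then mollifying extends (B.1) to every $F\in L_2$ for which the right side, understood in distributions, is finite.

Suppose $f,g\in H^j$, and apply (B.1) to a derivative of $f$ of order $j$. Commuting this derivative with $T_p$ and the $\mathsf d_i$ produces only bounded derivatives of $b$ times lower derivatives of $f$. Hence $\|f\|_{H^{j+1}}\lesssim\|g\|_{H^j}+\|f\|_{H^j}$. By induction, $\|f\|_{H^{j+1}}\lesssim\|g\|_{H^j}$ for all integers $j\ge0$.

Since $p$ lies in every $H^j$, the $L_2$ projection onto $p^\perp$ is bounded on every $H^j$. Interpolating its composition with $g\mapsto f$ gives $\|f\|_{H^{r+1}}\lesssim\|g\|_{H^r}$. ∎

**Lemma B.2 (Local approximation).** For $g\in\mathcal H$ and $j\ge0$,
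$$\sum_{B\in\mathcal D_j}\omega_B^{-2}e_B(g)^2\lesssim2^{-j(2r-d)}\|g\|_{\mathcal H}^2,\qquad\sum_{B\in\mathcal D_0}\omega_B^{-2}\sup_Bg^2\lesssim\|g\|_{\mathcal H}^2 .$$

*Proof.* Write $g=T_pf$ with $f$ of minimal norm. On a unit cube $U$, Assumption 1 gives $\|g\|_{H^r(U)}\lesssim\omega_U\|f\|_{H^{r+1}(U)}$. Squared Sobolev–Slobodeckij norms and seminorms are superadditive over disjoint cubes, so
$$\sum_{U\in\mathcal D_0}\omega_U^{-2}\|g\|_{H^r(U)}^2\lesssim\|g\|_{\mathcal H}^2 .$$
Sobolev embedding gives the second claim. For the first, apply Theorem C.1 to each $B\subseteq U$, use $\omega_B\asymp\omega_U$, and sum. ∎

**Lemma B.3 (Uncovered mass).** Let the landmarks be $M$ i.i.d. draws from any distribution $\mathbb Q$. For every cube $B$ and integer $t\ge1$,
$$\mathbb E\,\mathbb Q(F_B)^t\le t!\,(K/M)^t.$$
In particular, $\mathbb E\exp\big(M\mathbb Q(F_B)/(2K)\big)\le2$.

*Proof.* We use a counting argument of the kind familiar from geometric optimization (Gärtner and Welzl, 2001). Fix points $y_1,\dots,y_{M+t}$, and identify each point in $B$ with its evaluation functional on $\mathcal P$.

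For an index set $S$, consider the functionals with index in $S$. Choose a basis of their span of maximal volume, and let $\beta(S)\subseteq S$ be its index set. It has at most $K$ elements. By Cramer's rule, its points cover every $y_i\in B$ with $i\in S$.

Call a set $T$ of $t$ indices *bad* if each $y_i$ with $i\in T$ lies in $B$ and is not covered by the points indexed by the complement $T^c$. Let $T$ be bad and $T'\subsetneq T$. Then $\beta((T')^c)$ must meet $T\setminus T'$. Otherwise it would lie in $T^c$ and cover the points of $T\setminus T'$.

So every bad set can be listed one element at a time, with at most $K$ choices at each step. There are therefore at most $K^t$ bad sets. For i.i.d. points, exchangeability gives
$$\mathbb E\,\mathbb Q(F_B)^t=\Pr\big(\{M+1,\dots,M+t\}\text{ is bad}\big)\le K^t\Big/\binom{M+t}t\le t!\,(K/M)^t.$$
Summing the exponential series gives the last claim. ∎

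**Lemma B.4 (Cellwise operator bound).** Let $\Pi$ be a projection, and let $A_B$ be disjoint measurable sets indexed by countably many cubes. Suppose that
$$\sum_B\omega_B^{-2}\sup_{A_B}g^2\le\kappa\|g\|_{\mathcal H}^2\qquad(g\in\Pi\mathcal H).$$
Then $\Sigma'=\int_{\bigcup A_B}\Pi\phi\otimes\Pi\phi\,\mathrm d\mathbb Q$ satisfies
$$\|\Sigma'\|_{\rm HS}\le\kappa\Big(\sum_B\omega_B^4\mathbb Q(A_B)^2\Big)^{1/2},\qquad\|\Sigma'\|_{\rm op}\le\kappa\sup_B\omega_B^2\mathbb Q(A_B).$$

*Proof.* Discard the null sets among the $A_B$, and draw $Y_B\sim\mathbb Q(\cdot\mid A_B)$. The map $\Psi g=\big((\Pi g)(Y_B)/\omega_B\big)_B$ from $\mathcal H$ to $\ell_2$ has squared norm at most $\kappa$. Moreover,
$$\Sigma'=\mathbb E\big[\Psi^*\operatorname{diag}\big(\omega_B^2\mathbb Q(A_B)\big)\Psi\big].$$
Both bounds follow by taking norms inside the expectation. ∎

**Lemma B.5 (Bootstrap at low signal).** Let $\psi_1,\dots,\psi_N$, $N\ge2$, be i.i.d. in a separable Hilbert space, with finite fourth moment and mean $v$. Let $\Sigma=\mathbb E\,\psi_1\otimes\psi_1$ and $\sigma=\|\Sigma\|_{\rm HS}>0$. Put
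$$\gamma_1=\mathbb E\langle\psi_1,\Sigma\psi_1\rangle^2,\quad\gamma_2=\mathbb E\langle\psi_1,\psi_2\rangle^4,\quad\varepsilon=\frac{\gamma_1}{N\sigma^4}+\frac{\gamma_2}{N^2\sigma^4},\quad\lambda=\frac{N\|v\|^2}\sigma .$$
Let $\mathbf w^0=\mathbf 1$, let $\mathbf w^1,\dots,\mathbf w^D$ be independent uniform sign vectors, and put
$$U_l=\frac1{N\sigma}\sum_{i\ne j}w_i^lw_j^l\langle\psi_i,\psi_j\rangle .$$
Let $U_0',\dots,U_D'$ be any random variables with $\mathbb E|U_l'-U_l|\le\tau$. Then, with an absolute constant $C$,
$$\Pr\big(1+\#\{l\ge1:U_l'\ge U_0'\}\le\alpha(D+1)\big)\le\alpha+CD^3(\varepsilon+\lambda+\tau^2)^{1/14}.$$

*Proof.* We use Lindeberg's replacement method, as in Mossel et al. (2010), for the statistic and all bootstrap draws jointly. We may assume $\varepsilon+\lambda+\tau^2\le1$.

*Centering.* Let $\bar\psi_i=\psi_i-v$, with covariance $\bar\Sigma\preceq\Sigma$, and define $\bar U_l$ from the $\bar\psi_i$ with the same normalization. Expanding the inner products gives $\mathbb E|U_l-\bar U_l|\le2\sqrt\lambda+\lambda$. Also $\sigma/2\le\|\bar\Sigma\|_{\rm HS}\le\sigma$. By Jensen's inequality, centering increases $\gamma_1$ and $\gamma_2$ by at most absolute factors.

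*Replacement.* The block $(w_i^l\bar\psi_i)_{l=0}^D$ has the same mean and covariance as a block of $D+1$ independent $\mathcal N(0,\bar\Sigma)$ vectors. Replace the $N$ blocks by such Gaussian blocks one at a time. At the end, the statistics $G_0,\dots,G_D$ are i.i.d.

At step $i$, the statistics are affine in the $i$-th block. Their linear parts are
$$\delta_l=\frac2{N\sigma}\Big\langle Y_i^l,\sum_{j\ne i}Y_j^l\Big\rangle,$$
where each block $Y_j$ is original or Gaussian. We have $\mathbb E\delta_l^2\le4/N$.

A Gaussian vector $Y\sim\mathcal N(0,\bar\Sigma)$ satisfies $\mathbb E\langle Y,y\rangle^4=3\langle y,\bar\Sigma y\rangle^2$ and $\mathbb E\langle Y,\bar\Sigma Y\rangle^2\le3\sigma^4\le3\gamma_1$. So conditioning on $Y_i^l$ and expanding the fourth power gives
$$\mathbb E\delta_l^4\lesssim\frac{N^2\gamma_1+N\gamma_2}{(N\sigma)^4}=\frac\varepsilon N.$$
By Cauchy–Schwarz, $\mathbb E|\delta_l|^3\lesssim\sqrt\varepsilon/N$.

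Let $t\in(0,1]$, and let $F:\mathbb R^{D+1}\to[0,1]$ have all partial derivatives of orders one to three bounded by $Ct^{-3}$. At each step, the Taylor terms of order at most two have the same expectation before and after the replacement. Summing the remainders, and adding the errors from centering and from $U'$, gives
$$|\mathbb EF(U')-\mathbb EF(G)|\lesssim D^3t^{-3}\big(\sqrt\varepsilon+\sqrt\lambda+\tau\big).$$

*Smoothing.* Let $\mathcal R\subseteq\mathbb R^{D+1}$ be the rejection region. Take the indicator of its $t$-neighborhood in the maximum norm, and convolve it with a product mollifier supported on $[-t,t]^{D+1}$. The resulting $F$ has the required derivative bounds, and
$$\mathbf 1_{\mathcal R}(x)\le F(x)\le\mathbf 1_{\mathcal R}(x)+\mathbf 1\{\min_{l\ge1}|x_0-x_l|\le4t\}.$$

Each $G_0-G_l$ is a Gaussian polynomial of degree two with variance at least $1/2$. By Theorem C.4, $\Pr(|G_0-G_l|\le4t)\lesssim\sqrt t$. Exchangeability gives $\Pr(G\in\mathcal R)\le\alpha$. Hence $\mathbb EF(G)\le\alpha+CD\sqrt t$. Taking $t=(\varepsilon+\lambda+\tau^2)^{1/7}$ completes the proof. ∎

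## C EXTERNAL STATEMENTS

**Theorem C.1 (Bramble–Hilbert with Sobolev embedding; Dupont and Scott, 1980).** Let $r>d/2$ be real, let $B$ be a cube of side $a$, and let $g\in H^r(B)$. Then
$$e_B(g)\le C_{d,r}\,a^{r-d/2}|g|_{H^r(B)},$$
where $|\cdot|_{H^r(B)}$ is the Sobolev–Slobodeckij seminorm of order $r$.

**Theorem C.2 (Remez inequality; Brudnyi and Ganzburg, 1973).** Let $B\subseteq\mathbb R^d$ be a cube, and let $E\subseteq B$ be measurable with at least half its volume. Every polynomial $\pi$ of degree at most $j$ satisfies $\sup_B|\pi|\le C_{d,j}\sup_E|\pi|$.

**Theorem C.3 (Hanson–Wright; Rudelson and Vershynin, 2013).** Let $\mathbf A$ be a matrix with zero diagonal, and let $\mathbf w$ be a uniform sign vector. For $t>0$, with probability at least $1-2e^{-t}$,
$$|\mathbf w^{\mathsf T}\mathbf A\mathbf w|\le C\big(\|\mathbf A\|_{\rm HS}\sqrt t+\|\mathbf A\|_{\rm op}\,t\big),$$
where $C$ is absolute.

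**Theorem C.4 (Carbery and Wright, 2001).** Let $G$ be a nonzero polynomial of degree at most two in independent standard Gaussian variables. For $t>0$,
$$\Pr\big(|G|\le t\,(\mathbb EG^2)^{1/2}\big)\le C\sqrt t,$$
where $C$ is absolute. Since $C$ does not depend on the number of variables, the bound extends to nonzero $L_2$ limits of such polynomials.
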